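\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{setspace}
\usepackage{amsmath, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\onehalfspacing

\title{On the Equilibrium Distribution of\\ Competing Wireless Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability distribution of the market clearing equilibrium when any number of wireless providers sell to any number of atomic users over random channels. Suppose that demand is elastic and that the logarithms of the channel offsets are independent with smooth log-concave survival functions, as under Rayleigh or log-normal fading. We prove that the equilibrium then has exactly the law of a Gale--Shapley stable allocation of Poisson contracts, in which agents only rank their options. For logarithmic utilities, exponential willingness to pay, and Weibull offsets whose scale depends only on the provider, we solve the model at every size: the oligopoly reduces to independent monopolies stopped at a common random time. Finally, we let the numbers of users and of identical providers grow in proportion, with logarithmic utilities and Weibull offsets of shape below one. For any law of the willingness to pay that satisfies a moment condition, we find the limiting price distribution and the fraction of users who buy from several providers.
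\end{abstract}

\section{Introduction and Related Work}

When wireless users can choose freely among providers, prices depend on the channels of all users to all base stations. Channels are random, and so are the prices, the revenues and the association of users to providers. Gaji\'c, Huang and Rimoldi \cite{GHR09} introduced a model of such a market with finitely many heterogeneous users. For two providers they found a unique and socially optimal market clearing equilibrium. They also found that it may contain an \emph{undecided} user, who has to buy from both. In \cite{GHR14} they extended these results to $J$ providers and showed that at most $J-1$ users are undecided.

Our aim is to say what this equilibrium looks like. How far apart are the prices of identical providers? How many users need several connections? What total utility can be expected? With a few users per provider, these questions cannot be answered by averaging the demand. Each user moves the prices, and undecided users pass the change on from one provider to the next. We show that the distribution of the equilibrium nevertheless has a simple exact description.

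Our main contributions are the following.
\begin{itemize}
\item \emph{Equivalence with Stable Allocations}: Assume elastic demand and independent channels that satisfy a log-concavity condition. For any numbers of users and providers, any supplies and any mean path losses, the equilibrium has the same law as the stable allocation of a random system of contracts (Theorem~\ref{th:equiv}). The first object maximizes a sum of utilities. The second is defined by rankings and the absence of blocking contracts.

\item \emph{Exact Solution}: Take the utility function of \cite{GHR09}, exponential willingness to pay, and Weibull channel offsets whose scale depends only on the provider. For every $I$ users and $J$ providers, the prices and the numbers of customers are distributed as in $J$ independent monopolies stopped at one common random time (Theorem~\ref{th:exact}). The same holds for proportionally fair utilities, where we also obtain an exact formula for the expected total utility.

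\item \emph{Large Networks at Finite Load}: Let $I/J$ tend to a constant, with the utility function of \cite{GHR09}, identical providers, and Weibull offsets of shape $\beta<1$. For any willingness to pay with a finite moment of order $1+\beta$, two measures on the half-line determine the limiting price distribution and the number of providers per user (Theorem~\ref{th:limit}).
\end{itemize}

The bound of $J-1$ undecided users is of Shapley--Folkman type. For random markets that mix convex and nonconvex agents, H\"ubner \cite{Hubner} bounds from below the probability that no agent has to be convexified. Both results are inequalities and do not determine the law of the prices. With proportionally fair utilities our model is a linear Fisher market \cite{EG}. If the offsets are Weibull, it is also the trade model of Eaton and Kortum \cite{EK} without trade costs, with providers as countries and users as goods. Their solution uses a continuum of goods, whereas Theorem~\ref{th:exact} treats finitely many.

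Stable allocations were introduced by Ba\"iou and Balinski \cite{BB} as a divisible version of stable marriage \cite{GS}; see also \cite{AG}. Random matching markets with transfers \cite{CS} and without transfers \cite{Dagsvik,Menzel} have been solved separately, for large populations. We know of no earlier identity in law between a finite competitive market and a stable allocation. Our count of stable allocations follows the idea of Knuth's integral formula for the probability that a matching is stable \cite{Knuth}.

The closest exact results concern random assignment and flow problems with exponential costs. They give the expected optimal cost \cite{LW,NPS}, which W\"astlund \cite{Wastlund} expresses through an urn process. Mordant \cite{Mordant} uses the joint law of the dual potentials and a tree of tight edges to prove a central limit theorem for random assignment. Theorem~\ref{th:limit} uses the objective method \cite{AS}, much as it is used for balanced loads in \cite{Hajek,ASalez}, together with the fixed-point form of stability \cite{Fleiner}.

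Section~\ref{sec:model} gives the model. Section~\ref{sec:monopoly} treats one provider and Section~\ref{sec:oligopoly} any number of them. Section~\ref{sec:numerics} evaluates an example and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Problem Formulation and Model}
\label{sec:model}

There is a set $\mathcal{I}$ of $I$ users and a disjoint set $\mathcal{J}$ of $J$ providers. Provider $j$ has a supply $Q_j>0$ of a divisible resource and charges a unit price $p_j$. A user $i$ who buys the amounts $q_{ij}\geq0$ receives the payoff
\begin{align*}
U_i(x_i)-\sum_{j}p_jq_{ij},\qquad x_i=\sum_j \frac{q_{ij}}{g_{ij}}.
\end{align*}
Here $g_{ij}>0$ is the \emph{channel quality offset}, which is small for a good channel. The utility $U_i$ is increasing, strictly concave and differentiable on $(0,\infty)$. We write $t^+=\max(t,0)$.

\begin{assumption}[Elastic demand]
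\label{as:demand}
If a unit of $x_i$ costs $e^z$, user $i$ spends $\omega_i(z)^+$. The function $\omega_i:\R\to\R$ is continuously differentiable, nonincreasing and somewhere positive, and $\omega_i'<0$ wherever $\omega_i\leq0$.
\end{assumption}

Our main example is
\begin{align}
U_i(x)=a_i\log(\delta+x),\qquad \omega_i(z)=a_i-\delta e^z,
\label{eq:log}
\end{align}
where $a_i>0$ is the willingness to pay and $\delta\geq0$. The model of \cite{GHR09} has $\delta=1$, and $\delta=0$ gives proportional fairness. The utilities $a_ix^{1-\alpha}$ with $0<\alpha<1$ also satisfy the assumption.

\begin{assumption}[Channels]
\label{as:channel}
The offsets are independent, and
$\Pr(\log g_{ij}>z)=e^{-\Lambda_{ij}(z)}$,
where $\Lambda_{ij}:\R\to[0,\infty)$ is convex and twice continuously differentiable.
\end{assumption}

This holds whenever $\log g_{ij}$ has a smooth, positive, log-concave density.
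\begin{itemize}
\item Example 1: Providers sell power and $g_{ij}=\bar g_{ij}/|h_{ij}|^2$. The constants $\bar g_{ij}$ describe an arbitrary geometry. The fading coefficients $h_{ij}$ are independent and Rayleigh, Nakagami or log-normal.
\item Example 2: The offsets are \emph{Weibull} with shape $\beta>0$:
\begin{align}
\Pr(g_{ij}>g)=\exp(-\lambda_jg^\beta),\qquad \Lambda_{ij}(z)=\lambda_je^{\beta z}.
\label{eq:weibull}
\end{align}
This is the law of the path loss to the nearest antenna of a provider whose antennas form a planar Poisson process, for the path loss exponent $2/\beta$. Independence across users is then an idealization, suited to users who are far apart.
\end{itemize}

A \emph{market clearing equilibrium} (MCE) consists of prices and purchases such that every user maximizes its payoff and every provider sells its whole supply. It is shown in \cite{GHR14} to be the outcome of price competition when the relative risk aversion of all users is below one, for instance in (\ref{eq:log}) with $\delta=1$.

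It is convenient to treat the two sides alike. We call users and providers \emph{vertices} and give each vertex $v$ a \emph{level} $z_v$. For a user, $z_i=\log U_i'(x_i)$. For a provider, $z_j=-\log p_j$, and we put $\omega_j(z)=Q_je^{-z}$. In terms of the payments $b_{ij}=p_jq_{ij}\geq0$, an MCE is a solution of
\begin{gather}
\sum_jb_{ij}=\omega_i(z_i),\qquad \sum_ib_{ij}=\omega_j(z_j),
\label{eq:balance}\\
z_i+z_j\leq\log g_{ij},\quad\text{with equality if }b_{ij}>0.
\label{eq:slack}
\end{gather}

We recall from \cite{GHR09,GHR14} why the solution exists and is almost surely unique. These are the optimality conditions for maximizing the total utility $\sum_iU_i(x_i)$. Strict concavity determines $x_i$, hence $z_i$, hence $z_j=\min_i(\log g_{ij}-z_i)$. A cycle of equalities in (\ref{eq:slack}) would force an alternating sum of the $\log g_{ij}$ to vanish, which has probability zero. So the equalities form a forest, and on a forest (\ref{eq:balance}) determines the payments.

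\section{Monopoly Case}
\label{sec:monopoly}

We begin with a single agent, who has a continuous nonincreasing quota $\chi(x)\geq0$ for $x>0$. The agent receives offers of sizes $B_1,B_2,\ldots$ at positions $x_1<x_2<\cdots$. Let $Z(x)$ be the total size of the offers at positions below $x$. From the $k$th offer the agent accepts
\begin{align}
\min\left\{B_k,\ \big(\chi(x_k)-Z(x_k)\big)^+\right\}.
\label{eq:fill}
\end{align}
The total accepted is $\chi(x^*)$, where $x^*=\sup\{x:Z(x)<\chi(x)\}$. Enlarging the offers cannot decrease this total.

A monopolist with supply $Q$ clears its market by this rule. Its revenue at the price $y^{-1/\beta}$ is $\chi(y)=Qy^{-1/\beta}$. An offer at position $y_k$ is a customer who spends $B_k$ at prices below $y_k^{-1/\beta}$, leaves at higher prices, and is indifferent at that price.

Let $X_1<X_2<\cdots$ and $Y_1<Y_2<\cdots$ be independent Poisson processes of rate one on $(0,\infty)$, and let $X_0=0$. In the \emph{Poisson monopoly of intensity $t$}, the offers have sizes $X_k-X_{k-1}$ and positions $Y_k/t$. The number of fully served customers, the number of all customers served, and the revenue are
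\begin{align*}
k(t)&=\#\{k\geq1:X_k\leq Q(t/Y_k)^{1/\beta}\},\\
n(t)&=\#\{k\geq1:X_{k-1}< Q(t/Y_k)^{1/\beta}\},\\
m(t)&=\max\{X_{k(t)},\ Q(t/Y_{k(t)+1})^{1/\beta}\}.
\end{align*}
All three are nondecreasing in $t$. We call the monopoly \emph{integer} if $n(t)=k(t)$ and \emph{fractional} if $n(t)=k(t)+1$.

\begin{lemma}
\label{lem:monopoly}
Let $\pi_k(x)=e^{-x}x^k/k!$ and $\theta=t(Q/m)^\beta$. The density of the outcome $k(t)=k$, $m(t)=m$ is
\begin{align}
\begin{cases}
\pi_k(\theta)\,\pi_{k-1}(m) & \text{in the integer case }(k\geq1),\\
\pi_k(\theta)\,\pi_k(m)\,\beta\theta/m & \text{in the fractional case }(k\geq0).
\end{cases}
\label{eq:monopoly}
\end{align}
\end{lemma}
\begin{IEEEproof}
The first case means $X_k=m$ and $Y_k\leq\theta\leq Y_{k+1}$. The second means $Y_{k+1}=\theta$ and $X_k<m<X_{k+1}$. The $k$th point of either process has density $\pi_{k-1}$, and $|d\theta/dm|=\beta\theta/m$.
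\end{IEEEproof}

\section{Oligopoly Case}
\label{sec:oligopoly}

Under competition, a provider does not face offers of this kind. A user leaves it gradually, because the money that the user takes elsewhere raises the prices there. We now build a second model, in which every vertex does work through a ranked list of offers.

For each pair $(i,j)$ take an independent Poisson process on $\R^2$ with intensity
\begin{align*}
\Lambda_{ij}''(e_i+e_j)\,de_i\,de_j.
\end{align*}
Its points $e=(e_i,e_j)$ are the \emph{contracts} between $i$ and $j$. The coordinate $e_v$ is the \emph{rank} that vertex $v$ gives to $e$, and lower ranks are better.

\begin{definition}
\label{def:stable}
A \emph{stable allocation} consists of levels $z_v\in\R$ and amounts $b_e\geq0$ such that:
\begin{itemize}
\item[(a)] the amounts on the contracts of each vertex $v$ add up to $\omega_v(z_v)$;
\item[(b)] if $b_e>0$, then $e_i\leq z_i$ and $e_j\leq z_j$;
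\item[(c)] no contract has both $e_i<z_i$ and $e_j<z_j$.
\end{itemize}
\end{definition}

The level of a vertex is thus its cutoff rank, and (c) excludes a contract of which both parties want more. This is the notion of \cite{BB}, with a quota that depends on the cutoff. For Weibull offsets we use the coordinates $\tau_e=\exp(\beta e_i)$ and $y_e=\exp(\beta e_j)$, and likewise
\begin{align*}
\tau_i=e^{\beta z_i}=U_i'(x_i)^\beta,\qquad y_j=e^{\beta z_j}=p_j^{-\beta}.
\end{align*}
The contracts then have the uniform intensity $\lambda_j\,d\tau\,dy$, so the two sides rank them independently.

\begin{theorem}{\bf[Equivalence]}
\label{th:equiv}
Under Assumptions \ref{as:demand} and \ref{as:channel}, for all $I,J\geq1$ and all supplies, there is almost surely exactly one stable allocation. Let $b_{ij}$ be its total amount on the contracts between $i$ and $j$. Then $\big((z_v),(b_{ij})\big)$ has the same law as the levels and payments of the MCE.
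\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:equiv}.
\end{IEEEproof}

The theorem covers the prices, the purchases and the set of undecided users jointly. It is a statement about distributions and does not compute the MCE for a given channel matrix.

Both models produce forests. On each tree the levels lie on a surface, namely the one where the users spend what the providers earn. The market measures this surface by projecting it along a diagonal, and the contracts measure it by projecting along each coordinate axis. Since demand is elastic, the first measure is the sum of the others.

For the utility (\ref{eq:log}) with exponential willingness to pay, the providers can be separated. Take $J$ independent Poisson monopolies $(k_j,n_j,m_j)$ with supplies $Q_j$. Independently, take exponential variables $\varepsilon_i$ and $a_i'$ of mean one for each user. Put $L_i=(a_i'/\delta)^\beta$, with $L_i=\infty$ if $\delta=0$. For a time $s\geq0$ let
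\begin{align*}
\tau_i(s)=\min\{s\varepsilon_i,L_i\},\qquad T(s)=\sum_i\tau_i(s).
\end{align*}
Let $s^*$ be the first time at which the nondecreasing count
\begin{align}
\sum_jk_j\big(\lambda_jT(s)\big)+\#\{i:s\varepsilon_i\geq L_i\}
\label{eq:count}
\end{align}
reaches $I$, and put $T^*=T(s^*)$.

\begin{theorem}{\bf[Reduction to Monopolies]}
\label{th:exact}
Let the utilities be (\ref{eq:log}) with $\delta\geq0$ and let the offsets be (\ref{eq:weibull}). Let the $a_i$ be exponential with mean one, and let all $a_i$ and $g_{ij}$ be independent. For all $I,J\geq1$, the revenues $p_jQ_j$, the numbers of customers of the providers, and the values $\tau_i$ at the MCE have the joint law of
\begin{align*}
\big(m_j(\lambda_jT^*)\big)_{j\in\mathcal{J}},\qquad
\big(n_j(\lambda_jT^*)\big)_{j\in\mathcal{J}},\qquad
\big(\tau_i(s^*)\big)_{i\in\mathcal{I}}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
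See Appendix \ref{app:exact}.
\end{IEEEproof}

In this description, competition acts on the providers through the single number $T^*$. Equilibrium prices can be sampled by following $I$ jumps of (\ref{eq:count}), without drawing the $IJ$ channels and without solving an optimization problem.

The rule is simplest for $\delta=0$. Order the numbers $Y_{jk}(X_{jk}/Q_j)^\beta/\lambda_j$, over all $j$ and $k\geq1$, as $t_1<t_2<\cdots$. Then $T^*=t_I$.

As a check, take one user, $\delta=0$ and $Q_j=\lambda_j=1$, and put $w_j=Y_{j1}^{-1/\beta}$. Given the $w_j$, the variable $t_1^{1/\beta}=\min_jX_{j1}/w_j$ is exponential with rate $\sum_jw_j$. The revenues $t_1^{1/\beta}w_j$ therefore divide an exponential budget in proportion to the $w_j$. A single user with offsets $1/w_j$ does exactly this.

\begin{corollary}
\label{cor:fisher}
In Theorem \ref{th:exact} let $\delta=0$. Let $1+c_i$ be the number of providers of user $i$, and let $N=\sum_ic_i$.
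\begin{itemize}
\item[(i)] $N$ has the law of the number of monopolies that are fractional at the intensities $\lambda_jt_I$. Given $N$, the vector $(c_i)$ is uniform over all nonnegative integer vectors with sum $N$.
\item[(ii)] With the harmonic numbers $H_n$ (where $H_0=0$) and Euler's constant $\gamma$,
\begin{align*}
\E\sum_{i}a_i\log x_i=\frac1\beta\sum_{n=1}^I\big(H_{n-1}-\E\log t_n\big)-\gamma I.
\end{align*}
\end{itemize}
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:fisher}.
\end{IEEEproof}

For other laws of the willingness to pay, the reduction to single agents holds in the limit of a large network. Let $f$ be a measure on $(0,\infty)$ with $\int\min(b,1)f(db)<\infty$. Consider a Poisson process of offers with intensity $dx\,f(db)$, and let $Z_f(x)$ be the total size of those at positions below $x$. We look for two such measures, $f$ for the offers that a provider receives and $h$ for those that a user receives. On $b>0$ they should satisfy
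\begin{align}
\begin{split}
f(db)&=\rho\int_0^\infty\Pr\big(a-\tau^{1/\beta}-Z_h(\tau)\in db\big)\,d\tau,\\
h(db)&=\int_0^\infty\Pr\big(y^{-1/\beta}-Z_f(y)\in db\big)\,dy,
\end{split}
\label{eq:fixed}
\end{align}
where $a$ is independent of $Z_h$. In words, each side offers what is left of its quota after its better offers.

\begin{theorem}{\bf[Large Networks]}
\label{th:limit}
Let $I,J\to\infty$ with $I/J\to\rho\in(0,\infty)$, and let $Q_j=1$. Let the offsets be independent with the law (\ref{eq:weibull}), where $\lambda_j=1/J$ and $0<\beta<1$. Let the utilities be (\ref{eq:log}) with $\delta=1$. Let the $a_i$ be independent copies of a variable $a>0$ with $\E a^{1+\beta}<\infty$, independent of the offsets.

Then (\ref{eq:fixed}) has a unique solution, and both measures are finite and nonzero. For every $x>0$ and every integer $d\geq1$, in probability,
\begin{align*}
\frac1J\#\{j:p_j\leq x\}&\to\Pr\big(Z_f(x^{-\beta})\leq x\big),\\
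\frac1I\#\{i:i\text{ buys from at least }d\text{ providers}\}&\to
\Pr\Big(a>(\Gamma_d/|h|)^{1/\beta}+\sum_{l=1}^{d-1}B_l\Big).
\end{align*}
Here $|h|$ is the mass of $h$, $\Gamma_d$ is a sum of $d$ independent exponentials of mean one, each $B_l$ has the law $h/|h|$, and all these variables and $a$ are independent.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:limit}.
\end{IEEEproof}

The case $d=2$ gives the fraction of undecided users. In Example 2, the choice $\lambda_j=1/J$ fixes the total density of antennas, and $\beta<1$ means a path loss exponent above two. If $a$ is exponential with mean one, the first equation in (\ref{eq:fixed}) gives $f(db)=te^{-b}db$ for some $t>0$. Each provider is then a Poisson monopoly, in agreement with Theorem~\ref{th:exact}.

\section{Numerical Results}
\label{sec:numerics}

For $\beta=1$ and $\delta=0$, Theorem \ref{th:exact} leads to closed forms in the modified Bessel functions $\mathsf{I}_n$ and $\mathsf{K}_n$.

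\begin{proposition}
\label{pr:bessel}
In Theorem \ref{th:exact} let $\delta=0$, $\beta=1$ and $Q_j=\lambda_j=1$. Let $I,J\to\infty$ with $I/J\to\rho\in(0,\infty)$. Define $x>0$ and $\nu$ by
\begin{align*}
\rho=\frac{x^2}{2}\big(\mathsf{I}_0(x)\mathsf{K}_0(x)+\mathsf{I}_1(x)\mathsf{K}_1(x)\big),\qquad
\nu=x\,\mathsf{I}_0(x)\mathsf{K}_1(x).
\end{align*}
Then, in probability, $N/J\to\nu$ and the fraction of undecided users tends to $\nu/(\rho+\nu)$. The empirical distribution of the prices tends to the law with density
\begin{align*}
\left(\frac{x\,\mathsf{I}_1(x)}{2p}+\frac{x^2\,\mathsf{I}_0(x)}{4p^2}\right)e^{-p-x^2/(4p)},\qquad p>0.
\end{align*}
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:fisher}.
\end{IEEEproof}

Table \ref{tab:bessel} evaluates these formulas. At about two users per provider, $22\%$ of the users are undecided. At ten users per provider the share is $5\%$, about half of what the bound $J-1$ allows.

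\begin{table}[h]
\centering
\caption{The limits in Proposition \ref{pr:bessel}}
\label{tab:bessel}
\begin{tabular}{l|ccccc}
parameter $x$ & 1 & 2 & 4 & 10 & 20\\ \hline
users per provider, $\rho$ & 0.437 & 0.964 & 1.984 & 4.994 & 9.997\\
extra connections per provider, $\nu$ & 0.762 & 0.638 & 0.564 & 0.525 & 0.513\\
fraction of undecided users & 0.636 & 0.398 & 0.221 & 0.095 & 0.049
\end{tabular}
\end{table}

\section{Conclusion and Future Directions}
\label{sec:conclusion}

With elastic demand and independent channels that satisfy Assumption \ref{as:channel}, the market clearing equilibrium has the law of a stable allocation. For logarithmic utilities and Weibull offsets, this gives an exact solution at every size when the willingness to pay is exponential. It also gives the limit at finite load for more general willingness to pay, when the providers are identical and the shape is below one. Our proofs use the independence of the links, so correlated shadowing remains open. Another open problem is to derive limit laws from Theorem~\ref{th:equiv} for planar networks, whose neighborhoods are not trees.

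\appendix

\subsection{Equivalence of the two models (proof of Theorem \ref{th:equiv})}
\label{app:equiv}

We show that the expected counting measure of the stable allocations is the law of the MCE. We then show that there is at most one stable allocation. For a set $C$ of vertices put
\begin{align*}
F_C(z)=\sum_{i\in C\cap\mathcal{I}}\omega_i(z_i)-\sum_{j\in C\cap\mathcal{J}}\omega_j(z_j).
\end{align*}

\emph{Step 1: Coordinates on the balance surface.}
Fix a spanning forest $G$ of the complete bipartite graph in which no provider is isolated. For each tree $C$ of $G$ let $M_C=\{z\in\R^C:F_C(z)=0\}$. The gradient of $F_C$ does not vanish on $M_C$, because $C$ either contains a provider or is a single user with $\omega_i(z_i)=0$. Let $\sigma_C$ be the surface measure on $M_C$ divided by $|\nabla F_C|$. For a single user, surface measure means counting measure.

For $z\in\prod_CM_C$, the equations (\ref{eq:balance}) have exactly one real solution $b$ supported on $G$. Let $M_G^+$ be the set of those $z$ for which this solution is positive on every edge of $G$.

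Take linear coordinates on $\R^C$ with determinant $\pm1$. Let $\xi$ be the vector that raises the last coordinate by one and fixes the others. Where $\partial_\xi F_C\neq0$, the other coordinates parametrize $M_C$ locally, and their Lebesgue measure equals $|\partial_\xi F_C|\,\sigma_C$. We use two choices.
\begin{itemize}
\item The levels of all vertices except one vertex $r$, followed by $z_r$. Then $|\partial_\xi F_C|=|\omega_r'(z_r)|$.
\item The sums $z_i+z_j$ over the edges of $C$, followed by one level. Up to sign, $\xi$ is $+1$ on users and $-1$ on providers. Since all $\omega_v'\leq0$, we get $|\partial_\xi F_C|=\sum_{v\in C}|\omega_v'(z_v)|>0$.
\end{itemize}
In both cases $F_C$ is monotone along $\xi$. Hence the parametrization is one-to-one on the part of $M_C$ where $\partial_\xi F_C\neq0$.

\emph{Step 2: The law of the MCE.}
The MCE has support $G$ and levels $z$ exactly when $z\in M_G^+$, $\log g_{ij}=z_i+z_j$ on $G$, and $\log g_{ij}\geq z_i+z_j$ elsewhere. The density of $\log g_{ij}$ is $\Lambda_{ij}'e^{-\Lambda_{ij}}$. Put
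\begin{align*}
w_G(z)=\prod_{ij\in G}\Lambda_{ij}'(z_i+z_j)\ \exp\Big(-\sum_{i\in\mathcal{I},\,j\in\mathcal{J}}\Lambda_{ij}(z_i+z_j)\Big).
\end{align*}
By the second choice of coordinates, the law of $z$ on the event that the support is $G$ is
\begin{align}
w_G(z)\prod_C\Big(\sum_{v\in C}|\omega_v'(z_v)|\Big)\sigma_C(dz),\qquad z\in M_G^+.
\label{eq:market}
\end{align}

\emph{Step 3: Stable allocations are rooted forests.}
The contracts almost surely have the following properties.
\begin{itemize}
\item[(G1)] The ranks that a vertex $v$ gives to its contracts are distinct, and none is a zero of $\omega_v$.
\item[(G2)] If a set $C$ contains a provider, and each $z_v$, $v\in C$, is a rank given by $v$, then $F_C(z)\neq0$.
\item[(G3)] The same holds if, for one user $i\in C$, the value $z_i$ is instead any point with $\omega_i'(z_i)=0$.
\end{itemize}
Indeed, the factorial moment measures of the contracts are absolutely continuous, and $\omega_j'<0$ for a provider. For (G3) we also use that the critical values of $\omega_i$ form a null set, by Sard's theorem.

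Consider a stable allocation. We say that a contract $e$ \emph{pins} its endpoint $v$ if $e_v=z_v$. By (b) and (c), every contract with a positive amount pins an endpoint. By (G1), a vertex is pinned by at most one contract.

Take a connected component of the positive contracts with $n\geq2$ vertices. It has at least $n-1$ contracts, and by (G2) at most $n-1$ pinned vertices. It is therefore a tree with exactly one unpinned vertex, which we call its root. Every other vertex is pinned by the contract to its parent, and the parent ranks that contract strictly below its own level.

A component with one vertex is a user with $\omega_i(z_i)=0$. It is unpinned by (G1), and we call it a root too. By (G3) and Assumption \ref{as:demand}, every root $r$ satisfies $\omega_r'(z_r)<0$.

\emph{Step 4: Counting stable allocations.}
Fix $G$ and a root $r(C)$ in each tree. A stable allocation with this rooted forest is specified by one contract for each edge. The ranks given by the children are the levels of the non-roots. They determine $z$, by the first choice of coordinates in Step 1. Three requirements remain: $z\in M_G^+$, each parent ranks the chosen contracts below its level, and (c) holds.

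We apply the multivariate Mecke formula \cite[Theorem 4.4]{LP}. Since $\Lambda_{ij}$ is convex and tends to zero at $-\infty$, its derivative tends to zero there too. Integrating out the rank given by the parent thus gives, for either orientation of the edge,
\begin{align*}
\int_{-\infty}^{z_j}\Lambda_{ij}''(z_i+u)\,du=\int_{-\infty}^{z_i}\Lambda_{ij}''(u+z_j)\,du=\Lambda_{ij}'(z_i+z_j).
\end{align*}
The open quadrant $\{e_i<z_i,\ e_j<z_j\}$ has intensity $\Lambda_{ij}(z_i+z_j)$ and contains none of the chosen contracts. So the probability of (c) is the exponential factor in $w_G$. The expected counting measure of stable allocations with this rooted forest is therefore
\begin{align}
w_G(z)\prod_{v\text{ not a root}}dz_v=w_G(z)\prod_C\big|\omega_{r(C)}'(z_{r(C)})\big|\,\sigma_C(dz),\qquad z\in M_G^+.
\label{eq:rooted}
\end{align}
Summing over the roots gives (\ref{eq:market}). In both models the payments are the same function of $G$ and $z$. In particular, the expected number of stable allocations is one.

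\emph{Step 5: Uniqueness.}
Assume (G1)--(G3). In a stable allocation, let the \emph{key} of $v$ be the pair formed by $z_v$ and the amount on the contract that pins $v$ (zero if there is none). We order keys lexicographically. For a contract $e$ of $v$, let $\kappa_v(e)$ be $\infty$, $b_e$ or $0$ according as $e_v<z_v$, $e_v=z_v$ or $e_v>z_v$. Then $\kappa_v(e)$ is a nondecreasing function of the key of $v$. By (b) and (c),
\begin{align*}
b_e=\min\{\kappa_i(e),\kappa_j(e)\}.
\end{align*}

Let $(z,b)$ and $(\tilde z,\tilde b)$ be stable. Let $C$ consist of the users whose key is strictly larger in the first allocation and the providers whose key is strictly smaller in it. If only the user of a contract lies in $C$, then $b_e\geq\tilde b_e$. If only its provider does, then $b_e\leq\tilde b_e$. By (a), this gives $F_C(z)\geq F_C(\tilde z)$.

On the other hand, each vertex contributes a nonpositive term to $F_C(z)-F_C(\tilde z)$, because the $\omega_v$ are nonincreasing. So equality holds throughout. We have $\omega_v(z_v)=\omega_v(\tilde z_v)$ for $v\in C$, and $b_e=\tilde b_e$ for every contract with exactly one endpoint in $C$.

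Let $v\in C$. If $z_v=\tilde z_v$, then $v$ is pinned by a contract with $b_e\neq\tilde b_e$. Otherwise $v$ is a user, $z_v>\tilde z_v$, and $\omega_v$ is constant between the two levels. Then $\omega_v'(z_v)=0$, so $v$ is not a root of the first allocation, and it is pinned there by a contract with $b_e>0=\tilde b_e$. In both cases $v$ has a parent in the first allocation, and this parent lies in $C$. In a finite rooted forest this forces $C=\emptyset$.

Exchanging the two allocations shows that all keys agree, so the allocations are equal. The number of stable allocations is thus almost surely at most one, and its mean is one. Hence it is almost surely one, and Step 4 identifies the law.

\subsection{Reduction to monopolies (proof of Theorem \ref{th:exact})}
\label{app:exact}

We apply Theorem \ref{th:equiv} conditionally on the $a_i$ and work with the rooted forest of the stable allocation. Let $\mathcal{A}$ be the set of non-root users and $\mathcal{N}$ the set of non-root providers. Let $k_j$ and $c_i$ be the numbers of children of provider $j$ and of user $i$, and let $m_j$ be the revenue of $j$. Provider $j$ has $n_j=k_j+1$ customers if $j\in\mathcal{N}$, and $n_j=k_j$ otherwise. Put
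\begin{gather*}
K=|\mathcal{A}|=\sum_jk_j,\qquad N=|\mathcal{N}|,\qquad K_0=\sum_{j\notin\mathcal{N}}k_j,\\
T_0=\sum_{i\notin\mathcal{A}}\tau_i,\qquad T_1=\sum_{i\in\mathcal{A}}\tau_i,\qquad T=T_0+T_1,\qquad \theta_j=\lambda_jTy_j.
\end{gather*}
We compute the density of the \emph{summary} $\big(\mathcal{A},\mathcal{N},(k_j),(m_j),(\tau_i)\big)$. We then obtain the same density from the stopped monopolies.

\emph{Step 1: Payments as variables.}
In (\ref{eq:rooted}), a user $i$ with parent $j$ contributes $\lambda_jy_j\,d\tau_i$, and a provider $j$ with parent $i$ contributes $\lambda_j\tau_i\,dy_j$. The exponential factor is $\exp(-\sum_j\theta_j)$. We multiply by $\prod_ie^{-a_i}da_i$. As new variables we take the payments on the edges and all the $\tau_i$, each of which ranges over $(0,\infty)$. With $\zeta(\tau)=\delta\tau^{1/\beta}$, the old variables are
\begin{align*}
a_i=\sum_jb_{ij}+\zeta(\tau_i),\qquad y_j=(Q_j/m_j)^\beta,\qquad\text{where } m_j=\sum_ib_{ij}.
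\end{align*}
The linear map from the payments to their totals at the non-roots has determinant $\pm1$, as one sees by removing leaves. A non-root provider gives the further factor $|dy_j/dm_j|=\beta y_j/m_j$. A root user gives $\partial a_i/\partial\tau_i=\zeta'(\tau_i)$. For $\delta=0$ this factor is zero, which agrees with the absence of root users.

Since $\sum_ia_i=\sum_jm_j+\sum_i\zeta(\tau_i)$, the density of the rooted forest, the payments and the $\tau_i$ is
\begin{align}
\Phi\;T^{-K-N}\prod_i\tau_i^{c_i}\prod_je^{-m_j-\theta_j}\theta_j^{k_j}\prod_{j\in\mathcal{N}}\frac{\beta\theta_j}{m_j},
\qquad
\Phi=\prod_ie^{-\zeta(\tau_i)}\prod_{i\notin\mathcal{A}}\zeta'(\tau_i).
\label{eq:full}
\end{align}
It depends on the payments only through the $m_j$. Integrating them out at fixed revenues gives the factor $\prod_jm_j^{n_j-1}/(n_j-1)!$.

\emph{Step 2: Summing over forests.}
We claim that, over the rooted forests with given $\mathcal{A}$, $\mathcal{N}$ and $(k_j)$,
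\begin{align}
\sum\prod_i\tau_i^{c_i}=\frac{K!}{\prod_jk_j!}\;T^{N-1}\Big(T_0+\frac{K_0}{K}T_1\Big).
\label{eq:forests}
\end{align}
Here and below, the term containing $K_0$ is omitted if $K=0$.

There are $K!/\prod_jk_j!$ ways to choose the parents of the users in $\mathcal{A}$. Fix one of them. For $j\in\mathcal{N}$ let $u_j$ be the sum of $\tau_i$ over the children of $j$. Let $u_0$ be the sum over the remaining users, who are the roots and the children of roots.

Each $j\in\mathcal{N}$ must now choose a parent $i$, with weight $\tau_i$, so that no cycle arises. Grouping the users as above turns these choices into trees on $\{0\}\cup\mathcal{N}$ rooted at $0$, where choosing the parent $l$ has weight $u_l$. By the weighted Cayley formula, their total weight is $u_0(\sum_lu_l)^{N-1}=u_0T^{N-1}$. This also holds for $N=0$, where $u_0=T$. A given user in $\mathcal{A}$ is the child of a root in a fraction $K_0/K$ of the initial choices. So the average of $u_0$ is $T_0+K_0T_1/K$, which proves (\ref{eq:forests}).

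Let $P_j$ be the density (\ref{eq:monopoly}) at $(k_j,m_j)$ for the intensity $\lambda_jT$, taken in the fractional case exactly when $j\in\mathcal{N}$. By Steps 1 and 2, the summary has the density
\begin{align}
\Phi\ \prod_jP_j\ \frac{K!\,T_0+(K-1)!\,K_0T_1}{T^{K+1}}\qquad\text{on }\Big\{\sum_jk_j=|\mathcal{A}|\Big\}.
\label{eq:summary}
\end{align}

\emph{Step 3: The stopped monopolies.}
At time $s$ let $\mathcal{A}=\{i:s\varepsilon_i<L_i\}$, and let $\mathcal{N}$ be the set of fractional monopolies. We have $\Pr(L_i>\tau)=e^{-\zeta(\tau)}$. So at a fixed time $s$, the pair $\big(\mathcal{A},(\tau_i(s))\big)$ has the density
\begin{align}
\Phi\,s^{-K}e^{-T/s},\qquad K=|\mathcal{A}|.
\label{eq:users}
\end{align}
Given the variables of the users, the monopolies are independent with the densities $P_j$.

Almost surely the count (\ref{eq:count}) starts at zero, has jumps of size one, and reaches $I$ in finite time. Thus $s^*$ is the only jump time after which $\sum_jk_j=|\mathcal{A}|$. There are two kinds of jumps.

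Suppose that user $i$ leaves $\mathcal{A}$ at time $s$. The condition $\varepsilon_i\geq\tau_i/s$ is then replaced by $\varepsilon_i=\tau_i/s$, which multiplies (\ref{eq:users}) by $\tau_is^{-2}ds$. Summing over $i\notin\mathcal{A}$ and integrating over $s$ gives
\begin{align*}
\Phi\prod_jP_j\ T_0\int_0^\infty s^{-K-2}e^{-T/s}ds=\Phi\prod_jP_j\ \frac{K!\,T_0}{T^{K+1}}.
\end{align*}

Suppose instead that monopoly $j$ completes its $k$th customer at time $s$. Then $X_{jk}=m_j$ and $Y_{jk}=\theta_j$, and this monopoly is integer. Given the variables of the users and $m_j$, we replace the variable $Y_{jk}$ by $s$. Since $T'(s)=T_1/s$, we have $d\theta_j=\theta_jT_1\,ds/(sT)$. Monopoly $j$ therefore contributes
\begin{align*}
\pi_{k-1}(m_j)\,\pi_{k-1}(\theta_j)\,\frac{\theta_jT_1}{sT}\,ds=P_j\,\frac{kT_1}{sT}\,ds.
\end{align*}
Summing over $j\notin\mathcal{N}$ and integrating against (\ref{eq:users}) gives
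\begin{align*}
\Phi\prod_jP_j\ \frac{K_0T_1}{T}\int_0^\infty s^{-K-1}e^{-T/s}ds=\Phi\prod_jP_j\ \frac{(K-1)!\,K_0T_1}{T^{K+1}}.
\end{align*}
The two contributions add up to (\ref{eq:summary}). The summary determines all the quantities in the theorem, so the proof is complete.

\subsection{Proofs of Corollary \ref{cor:fisher} and Proposition \ref{pr:bessel}}
\label{app:fisher}

\emph{Part (i) of the corollary.}
For $\delta=0$ no user is a root. User $i$ thus has $1+c_i$ providers, and $\sum_ic_i=|\mathcal{N}|$. This gives the law of $N$.

Moreover $\tau_i(s^*)=t_I\,\varepsilon_i/\sum_l\varepsilon_l$. So $(\tau_i/T)$ is uniform on the simplex and independent of the monopolies. The right side of the polynomial identity (\ref{eq:forests}) is now a constant times $(\sum_i\tau_i)^N$. By (\ref{eq:full}), given the summary, $(c_i)$ is therefore multinomial with $N$ trials and probabilities $\tau_i/T$. Averaging a multinomial law over the uniform law on the simplex gives the uniform law on the vectors with sum $N$.

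\emph{Part (ii).}
Let $W_n$ be the optimal total utility when only the first $n$ users are present, with $W_0=0$. As a function of $a_n>0$ it is convex, and by the envelope theorem
\begin{align*}
\frac{\partial W_n}{\partial a_n}=\log x_n=\log a_n-\frac1\beta\log\tau_n.
\end{align*}
This derivative is integrable, because $a_nQ_1/(g_{n1}\sum_{l\leq n}a_l)\leq x_n\leq\sum_jQ_j/g_{nj}$. We also have $W_n\to W_{n-1}$ as $a_n\to0$. For the upper bound use the bound on $x_n$, and for the lower bound give user $n$ the fraction $a_n$ of every supply.

Since $a_n$ is exponential, Fubini's theorem gives $\E(W_n-W_{n-1})=\E\,\partial W_n/\partial a_n$. Now $\E\log a_n=-\gamma$. By Theorem \ref{th:exact} for $n$ users, $\E\log\tau_n=\E\log t_n-H_{n-1}$. Summing over $n$ proves the formula.

\emph{The proposition.}
Put $x=2\sqrt t$. Summing (\ref{eq:monopoly}) over $k$, with $\theta=t/m$, gives the stated density for $m(t)$. Its second term is the fractional case. The identity $\int_0^\infty m^{-l-1}e^{-m-t/m}dm=2t^{-l/2}\mathsf{K}_l(x)$ then gives
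\begin{align*}
\E\,[n(t)-k(t)]=x\,\mathsf{I}_0(x)\mathsf{K}_1(x),\qquad
\E\,k(t)=2t\big(\mathsf{I}_0(x)\mathsf{K}_0(x)+\mathsf{I}_1(x)\mathsf{K}_1(x)\big).
\end{align*}
The mean $\E\,k(t)=\sum_k\Pr(X_kY_k\leq t)$ increases strictly and continuously from $0$ to $\infty$.

The variables $k(t)$, $n(t)$ and $\mathbf{1}\{m(t)\leq p\}$ are monotone in $t$ and have continuous means. Their averages over the $J$ monopolies therefore converge locally uniformly in $t$. Hence $t_I$ tends to the solution of $\E\,k(t)=\rho$, and the limits of $N/J$ and of the prices follow. By part (i), given $N$, the number of users with $c_i\geq1$ is hypergeometric, with mean $IN/(I+N-1)$ and variance at most $I$. This gives the remaining limit.

\subsection{Large networks (proof of Theorem \ref{th:limit})}
\label{app:limit}

By Theorem \ref{th:equiv} we may work with the stable allocation. Put $\varphi_i(\tau)=(a_i-\tau^{1/\beta})^+$ and $\psi(y)=y^{-1/\beta}$. We write $e'\prec_ve$ if $e'$ is a contract of $v$ with a lower rank than $e$.

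\emph{Step 1: An exact recursion.}
For a contract $e$ between $i$ and $j$ let
\begin{align*}
D_e=\Big(\varphi_i(\tau_e)-\sum_{e'\prec_ie}b_{e'}\Big)^+,\qquad
S_e=\Big(\psi(y_e)-\sum_{e'\prec_je}b_{e'}\Big)^+.
\end{align*}
The amounts of user $i$ add up to $\varphi_i(\tau_i)$, and $\varphi_i$ is strictly decreasing on $(0,\tau_i]$. Hence $D_e>b_e$ if $\tau_e<\tau_i$, and $D_e=b_e$ otherwise. The corresponding statement holds for $S_e$.

By (c) we get $b_e=\min(D_e,S_e)$, and $S_e=b_e$ whenever $\tau_e<\tau_i$. Replacing $b_{e'}$ by $S_{e'}$ in the definition of $D_e$ therefore changes nothing if $\tau_e\leq\tau_i$. It leaves the value zero if $\tau_e>\tau_i$. Arguing in the same way for providers, we obtain
\begin{align}
D_e=\Big(\varphi_i(\tau_e)-\sum_{e'\prec_ie}S_{e'}\Big)^+,\qquad
S_e=\Big(\psi(y_e)-\sum_{e'\prec_je}D_{e'}\Big)^+.
\label{eq:recursion}
\end{align}
The same facts show that, with the sum taken over the contracts of $j$,
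\begin{align}
y_j\geq y\quad\Longleftrightarrow\quad\sum_{y_e<y}D_e\leq\psi(y).
\label{eq:level}
\end{align}

Each equation in (\ref{eq:recursion}) reverses order. Apply them alternately, starting once from $D_e=0$ and once from $D_e=\varphi_i(\tau_e)$. This gives increasing lower bounds and decreasing upper bounds on all $D_e$ and $S_e$. Contracts with $\tau_e\geq a_i^\beta$ have $D_e=0$ throughout and do not affect the others.

\emph{Step 2: The limiting tree.}
Consider the following random tree. A user with willingness to pay $a$ has contracts at the points of a unit Poisson process on $\{0<\tau<a^\beta,\ y>0\}$. A provider has contracts $(a,\tau,y)$ at the points of a Poisson process with intensity $\rho\Pr(da)\,d\tau\,dy$ on $\{\tau<a^\beta\}$. Each contract leads to a new vertex of the other kind, whose further contracts are drawn in the same way.

If we keep only the contracts with $y\leq\bar y$, all degrees are finite. The neighborhoods of bounded depth of finitely many given vertices then converge to independent copies of this truncated tree. This is the usual Poisson approximation: the number of vertices explored is tight, so the probability of meeting one twice tends to zero.

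The truncation can be removed for any fixed number of iterations of (\ref{eq:recursion}). At a provider, only the finitely many contracts with a lower $y$ are needed. At a user, the omitted contracts add at most $\sum_{y_e>\bar y}\psi(y_e)$ to the sum. In the network as well as in the tree, this bound has conditional mean $a^\beta\int_{\bar y}^\infty\psi(y)\,dy$. It tends to zero as $\bar y\to\infty$, because $\beta<1$. The maps in (\ref{eq:recursion}) are $1$-Lipschitz in each input. Choosing the cutoff one generation at a time therefore makes the error small in probability, uniformly in $J$. So each iterate converges in law to its value on the tree.

On the tree, different contracts carry independent values into a vertex. By the marking theorem, the positive values of $D$ at a provider form a Poisson process of offers with an intensity $dy\,f(db)$. The positive values of $S$ at a user have an intensity $d\tau\,h(db)$. One application of (\ref{eq:recursion}) updates these measures by the corresponding equation of (\ref{eq:fixed}).

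Now let the number of iterations grow. By monotone and dominated convergence we get two solutions $(D^-,S^+)$ and $(D^+,S^-)$ of (\ref{eq:recursion}) on the tree, with $D^-\leq D^+$ and $S^-\leq S^+$. Their measures $(f^-,h^+)$ and $(f^+,h^-)$ solve (\ref{eq:fixed}).

In any solution of (\ref{eq:fixed}), the mass of $f$ is at most $\rho\,\E a^\beta$. It is positive because $Z_h(0+)=0$. It follows that $0<|h|=\int_0^\infty\Pr(Z_f(y)<\psi(y))\,dy<\infty$.

\emph{Step 3: The two bounds meet.}
Let $(f,h)$ solve (\ref{eq:fixed}). Under the rule (\ref{eq:fill}), let $R(f)$ be the mean total accepted by a provider with quota $\psi$ from offers with measure $f$. Let $V(h)\leq\E a$ be the same for a user with quota $\varphi$ and measure $h$. The Mecke formula and (\ref{eq:fixed}) give
\begin{align*}
R(f)=\iint\min(b,b')\,f(db)\,h(db')=\rho\,V(h).
\end{align*}
Larger offers give larger totals, so
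\begin{align*}
R(f^-)=\rho V(h^+)\geq\rho V(h^-)=R(f^+)\geq R(f^-).
\end{align*}
Hence a provider at the root of the tree almost surely accepts the same total from the offers $D^-$ as from the offers $D^+$.

Suppose that contracts with $D^-<D^+$ had positive intensity. With positive probability, the first contract of the provider is of this kind, it lies at a position with $\psi(y)>D^+$, and no other contract appears until $\psi$ has fallen to $(D^-+D^+)/2$. The provider then accepts $D^+$ in one case and at most $(D^-+D^+)/2$ in the other. This is a contradiction. So $D^-=D^+$ almost surely, and then $S^-=S^+$.

Both maps in (\ref{eq:fixed}) reverse the ordering of measures by their tails. Every solution therefore lies between the two sequences of iterates, which proves uniqueness. It also follows that the true values of $D$ and $S$ near a given vertex, and the sums in (\ref{eq:recursion}), converge in law to their values on the tree.

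\emph{Step 4: Prices.}
The measure $f$ has no atoms, because $a-\tau^{1/\beta}-Z_h(\tau)$ is strictly decreasing in $\tau$. So $Z_f(y)$ has no positive atom. Taking $y=x^{-\beta}$ in (\ref{eq:level}) gives $\Pr(p_j\leq x)\to\Pr(Z_f(x^{-\beta})\leq x)$.

\emph{Step 5: Numbers of providers.}
We first rule out small payments on contracts with large $y$. By (\ref{eq:recursion}),
\begin{align*}
D_e\geq\varphi_i(\tau_e)-\sum_{e'\prec_ie}\psi(y_{e'}).
\end{align*}
The right side depends only on $a_i$ and the contracts of user $i$, and these data are independent across users. Since $\beta<1$, we can choose $c,\bar\tau>0$ such that
\begin{align*}
q=\Pr\Big(\varphi_i(\bar\tau)-\sum_{\tau_{e'}<\bar\tau}\psi(y_{e'})>c\Big)>0,
\end{align*}
where the sum is over the contracts of $i$. The number $q$ does not depend on $J$.

Fix $j$ and $c^{-\beta}<y\leq J$. A user has a contract with $j$ in $(0,\bar\tau)\times(0,y)$ with probability $1-e^{-\bar\tau y/J}$. Given the first such contract in its ranking, the user's earlier contracts form a Poisson process of at most the original intensity. So the lower bound on $D_e$ exceeds $c$ with conditional probability at least $q$. By (\ref{eq:level}), this forces $y_j<y$.

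Using all users except a given user $i$, we get $\Pr(y_j\geq y\mid\text{data of }i)\leq e^{-c'y}$ for large $J$, where $c'>0$ is a constant. A positive contract has $y_e\leq y_j$. Hence, for $\bar y>c^{-\beta}$, user $i$ has a positive contract with $y_e>\bar y$ with probability at most
\begin{align*}
Je^{-c'J}+\E a^\beta\int_{\bar y}^\infty e^{-c'y}dy.
\end{align*}
This is small when $\bar y$ and $J$ are large.

There remain the finitely many contracts of $i$ with $y_e\leq\bar y$ and $\tau_e<a_i^\beta$. Such a contract is positive exactly when both expressions in parentheses in (\ref{eq:recursion}) are positive. On the tree these expressions are almost surely nonzero, because each is strictly decreasing in a rank that has a density. So the number of positive contracts of $i$ converges in law to its value on the tree. Since the positive contracts form a forest, this is the number of providers of $i$.

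On the tree, the positive offers reach the user at rate $|h|$ and have independent sizes with law $h/|h|$. The $d$th offer is at position $\Gamma_d/|h|$. It is accepted in a positive amount exactly when $a-(\Gamma_d/|h|)^{1/\beta}>B_1+\cdots+B_{d-1}$, and then all earlier offers are accepted too.

This proves that both fractions in the theorem have the stated limiting means. The same argument for two vertices shows that their outcomes are asymptotically independent. The variances of the fractions therefore tend to zero, which gives convergence in probability.

\end{document}
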